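\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\operatorname{poly}}

\title{A Short Proof of the Kernel Approximation Theorem\\ for Wide Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Lai, Yu, Tian and Lin: at every
training time, the excess risk of a wide ReLU residual network on $\Sph$ is close to that
of kernel regression with the residual neural tangent kernel (RNTK). The proof rests on two
lemmas: $i)$ the initial network kernel is a quadratic form in the output weights, whose
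trace can be computed in one forward pass; $ii)$ the gradient is stable when the input and
the weights are perturbed together, because few gates change and each has little influence.
The probabilistic tools are the Gaussian tail bound, Bernstein's inequality and the norm
bound for a Gaussian matrix. The required width remains polynomial, and the uniform rate
for the kernel improves from $m^{-1/12}\sqrt{\log m}$ to $m^{-\nu}$ for any $\nu<1/6$.
\end{abstract}

\section{Introduction}

Skip connections \cite{he} are a standard part of deep networks, so one would like to know
how well a trained residual network predicts. For wide networks, the neural tangent kernel
of Jacot et al.\ \cite{jacot} suggests a way to find out: compare the network with a kernel
method, whose risk is well understood. Huang et al.\ \cite{huang} identified the relevant
kernel, the RNTK, and proved that the residual network kernel (RNK) is close to it at
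initialization for a fixed pair of inputs.

Lai, Yu, Tian and Lin \cite{lytl} carried out the comparison. Their main theorem says that,
at polynomial width, the two excess risks are close for all $t\ge0$. They derive it from
convergence of the RNK to the RNTK uniformly in time and in the inputs. Their conclusions
on early stopping and overfitting then come from known results on kernel regression.

The proof of kernel convergence in \cite{lytl} passes through twenty-five numbered
statements. These include the concentration theorem of \cite{huang} and two results of
Allen-Zhu et al.\ \cite{als}, which are quoted. For the step from kernels to risks, the
reader is referred to \cite{lai}. In this paper, we replace the whole argument, including
these imported parts, by two lemmas, a net and a linear differential equation.
Section~\ref{sec:rntk} describes the model and Section~\ref{sec:main} states the results.
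Appendices~\ref{app:kernel} and~\ref{app:risk} contain the complete proofs.

\subsection{Contributions}

{\it $\bullet$ Initialization in one forward pass.}
Backpropagation applies each weight matrix to a vector that depends on that matrix. This
dependence is the usual obstacle to computing the kernel at finite width. We follow the
trace of the matrix-valued kernel forward instead. The gates then enter through
$\operatorname{tr}(DHD')$, where $D,D'$ are diagonal and all diagonal entries of $H$ are
nearly equal. Such a trace approximately factorizes, however the gates depend on $H$.

{\it $\bullet$ One perturbation estimate.}
Given the other weights, the derivative of the output with respect to any one activation
is Gaussian with small variance. Multiplying its size by the square root of the number of
changed gates bounds the change of the gradient. This one estimate handles both training
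and the discretization of the sphere. It needs no bounds over sparse vectors.

\subsection{Related works}

The closest work is \cite{lytl}, which adapts the fully connected analysis of \cite{li}.
Yu et al.\ \cite{yu} obtain the same rate $m^{-1/12}\sqrt{\log m}$ for residual networks
with an input bias on compact domains. For fully connected networks, Xu and Zhu \cite{xu}
prove uniform concentration at initialization with exponent $1/6$, and Zhou et al.\
\cite{zhou} obtain bounds that are polynomial in the depth. The dependence between the
forward and backward passes is treated by Gaussian conditioning in \cite{arora,yang}, and
its size at finite width is estimated in \cite{terjek}.

Several of our ingredients are known. A forward recursion for the matrix-valued kernel
appears in \cite{jacot}, where the widths tend to infinity one after another. The kernel
is written as a quadratic form in the output weights in, for example, \cite{terjek}.
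Counting changed gates with a threshold, and using the randomness of the output layer to
control their effect, are ideas found in \cite{als}. That paper also remarks that many
estimates become easy if constants may grow exponentially with the depth, as they may here
and in \cite{lytl}. We take the joint perturbation of input and weights around a net from
\cite{lytl}. The exit-time argument follows \cite{du}, and the comparison of the two flows
is of the kind used in \cite{arora,lai}. Our contribution is the trace computation in
Lemma~\ref{lem:init} and the reduction of the remaining random estimates to
Lemma~\ref{lem:stab}.

\subsection{Preliminaries}

Let $\mu$ be a probability measure on a compact set $\mathcal X\subseteq\Sph$, and fix a
regression function $f_*\in L^2(\mu)$. This includes the setting of \cite{lytl}, where
$\mu$ is uniform and $f_*$ is continuous. The excess risk of $f$ is
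\[
\mathcal E(f)=\|f-f_*\|_{L^2(\mu)}^2 .
\]
The inputs $X=(x_1,\dots,x_n)\in\mathcal X^n$ and responses $y\in\R^n$ are given, and all
probabilities refer to the initialization.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and $\sigma(s)=\max(s,0)$. The norm $\|\cdot\|$ is Euclidean
for vectors and spectral for matrices. Parameters and gradients are regarded as vectors.
For $B\in\R^{m\times m}$ put $\tau(B)=m^{-1}\operatorname{tr}B$. As in \cite{lytl}, the
dimension $d$, the depth $L$ and the branch scale $a$ are fixed; any $L\ge1$ and $a>0$ are
allowed. The positive constants $c,C$, those implied by $O(\cdot)$, and the coefficients of
polynomials depend only on $d,L,a$ and the exponent $\nu$ below. The polynomial in
Theorem~\ref{thm:risk} also depends on $\|f_*\|_{L^2(\mu)}$.

\section{Residual neural tangent kernel}\label{sec:rntk}

Let $A\in\R^{m\times d}$, $W_l,V_l\in\R^{m\times m}$ for $l\in[L]$, and $v\in\R^m$ be
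initialized with independent $\mathcal N(0,1/m)$ entries. Define
\begin{equation}\label{eq:net}
\begin{gathered}
h_0=Ax,\qquad g_l=W_lh_{l-1},\qquad s_l=\sqrt2\,\sigma(g_l),\qquad h_l=h_{l-1}+aV_ls_l,\\
F(x;\theta)=\sqrt m\,v^Th_L,\qquad
\theta=\sqrt m\,\operatorname{vec}\big((W_l,V_l)_{l\in[L]}\big).
\end{gathered}
\end{equation}
Only $\theta$ is trained, and its initial value $\theta_0$ is standard Gaussian. This is the
network of \cite{lytl}, with the same trainable parameter; we have only absorbed the
factors $m^{-1/2}$ into the names of the matrices. Put
\[
D_l=\sqrt2\operatorname{diag}(\sigma'(g_l)),\quad M_l=I+aV_lD_lW_l,\quad
b_l=(M_L\cdots M_{l+1})^Tv,\quad p_l=D_lV_l^Tb_l .
\]
We call the diagonal entries of $D_l$ the gates. The chain rule gives
\begin{equation}\label{eq:grad}
\nabla_\theta F=a\operatorname{vec}\big((p_lh_{l-1}^T,\;b_ls_l^T)_{l\in[L]}\big),
\qquad b_L=v,\qquad b_{l-1}=b_l+aW_l^Tp_l .
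\end{equation}
To cover the usual conventions at the kink, a \emph{gradient} of $F$ will mean any convex
combination of the vectors obtained from \eqref{eq:grad} by giving each occurrence of
$\sigma'(0)$ a value in $[0,1]$.

For standard Gaussians $\xi,\xi'$ with correlation $\rho$, the arc-cosine formulas
\cite{cho} are
\begin{equation}\label{eq:arccos}
\begin{aligned}
2\,\mathbb E\,\sigma'(\xi)\sigma'(\xi')&=\kappa_0(\rho):=1-\pi^{-1}\arccos\rho,\\
2\,\mathbb E\,\sigma(\xi)\sigma(\xi')&=\kappa_1(\rho):=\rho\,\kappa_0(\rho)+\pi^{-1}\sqrt{1-\rho^2}.
\end{aligned}
\end{equation}
For $x,x'\in\Sph$, set $q_l=(1+a^2)^l$, $K_0=x^Tx'$, $R_0=0$ and
\begin{equation}\label{eq:rec}
\begin{aligned}
S_l&=q_{l-1}\kappa_1(K_{l-1}/q_{l-1}),& K_l&=K_{l-1}+a^2S_l,\\
T_l&=\kappa_0(K_{l-1}/q_{l-1}),& R_l&=R_{l-1}+a^2S_l+a^2T_l(R_{l-1}+K_{l-1}).
\end{aligned}
\end{equation}
The RNTK is
\begin{equation}\label{eq:rntk}
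r(x,x')=R_L=a^2\sum_{l=1}^L(S_l+K_{l-1}T_l)\prod_{k=l+1}^L(1+a^2T_k).
\end{equation}
This is the kernel in the theorem of \cite{huang} that \cite{lytl} invokes. The formula
printed in Section~2 of \cite{lytl} is rescaled to have diagonal $1$, and has the misprint
$1-a^2$ for $1+a^2$ in the recursion. The convergence statements require the normalization
\eqref{eq:rntk}.

Both $\kappa_0$ and $\kappa_1$ take values in $[0,1]$ and equal $1$ at $\rho=1$. Hence
$|K_l|\le q_l$, with $K_l=q_l$ when $x=x'$. Also, $\kappa_0$ is $\frac12$-H\"older, and
$\kappa_1$ is Lipschitz because $\kappa_1'=\kappa_0$. So $K_l$ and $S_l$ are Lipschitz in
$x^Tx'$, the kernel $r$ is bounded, and
\begin{equation}\label{eq:holder}
|r(x,x')-r(z,z')|\le C\,(\|x-z\|+\|x'-z'\|)^{1/2}.
\end{equation}

\section{Uniform convergence of wide residual networks}\label{sec:main}

As in \cite{lytl}, the trained model consists of two copies of \eqref{eq:net} with the same
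$A$ and $v$:
\[
f_t^m(x)=\frac{F(x;\theta_t^{(1)})-F(x;\theta_t^{(2)})}{\sqrt2},\qquad
\theta_0^{(1)}=\theta_0^{(2)}=\theta_0 .
\]
Thus $f_0^m=0$. Write $\vartheta_t=(\theta_t^{(1)},\theta_t^{(2)})$ and $u_t=f_t^m(X)-y$.
Let $G_t(x)=(G^{(1)},-G^{(2)})/\sqrt2$, where $G^{(j)}$ is a gradient of $F$ at
$(x,\theta_t^{(j)})$. The RNK is $r_t^m(x,x')=\ip{G_t(x)}{G_t(x')}$, the average of the
kernels of the two copies.

A gradient flow of the loss $\|u_t\|^2/(2n)$ is a locally absolutely continuous curve with
\begin{equation}\label{eq:flow}
\dot\vartheta_t=-\frac1n\sum_{i=1}^nu_{t,i}\,G_t(x_i)\qquad\text{for almost every }t.
\end{equation}
Along such a curve each preactivation is locally absolutely continuous, so its derivative
vanishes almost everywhere on its zero set. The chain rule therefore holds whatever values
are used for $\sigma'(0)$. For each $x$ it gives
\begin{equation}\label{eq:fflow}
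\dot f_t^m(x)=-\frac1n\,r_t^m(x,X)\,u_t\qquad\text{for almost every }t.
\end{equation}
Our results hold simultaneously for all gradient flows and all choices of
gradients.\footnote{Flows exist. The admissible right sides of \eqref{eq:flow} form a
nonempty compact convex set that is upper semicontinuous in $\vartheta$, which gives local
solutions \cite[\S7]{filippov}. The loss decreases at rate $\|\dot\vartheta_t\|^2$, so
$\int\|\dot\vartheta_t\|^2dt\le\|y\|^2/(2n)$, and solutions extend to all $t\ge0$.}

Let $\Lambda=r(X,X)$ and $\lambda_0=\lambda_{\min}(\Lambda)$. As in \cite{lytl}, the width
conditions involve $\lambda_0^{-1}$, so we take $\lambda_0>0$. Kernel regression trained by
gradient flow from zero is
\[
f_t^{NTK}(x)=r(x,X)\,\Lambda^{-1}(I-e^{-t\Lambda/n})\,y .
\]
The main result is Theorem~3.1 of \cite{lytl}.

\begin{theorem}\label{thm:risk}
There is a polynomial with the following property. For all training data, $\epsilon>0$ and
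$\delta\in(0,1)$, if $m\ge\poly(n,\lambda_0^{-1},\|y\|,\log(1/\delta),1/\epsilon)$, then
with probability at least $1-\delta$,
\[
\sup_{t\ge0}\big|\mathcal E(f_t^m)-\mathcal E(f_t^{NTK})\big|\le\epsilon .
\]
\end{theorem}

We deduce it from uniform convergence of the kernel. The case $\nu=1/12$ of the next
statement already implies Proposition~3.2 of \cite{lytl}.

\begin{proposition}\label{prop:kernel}
Fix $\nu\in(0,1/6)$. There is a polynomial with the following property. For all training
data and $\delta\in(0,1)$, if $m\ge\poly(n,\lambda_0^{-1},\|y\|,\log(1/\delta))$, then with
probability at least $1-\delta$,
\[
\sup_{t\ge0}\ \sup_{x,x'\in\Sph}|r_t^m(x,x')-r(x,x')|\le Cm^{-\nu}.
\]
\end{proposition}

The proof has three steps: $i)$ compute the initial kernel at a fixed pair of inputs;
$ii)$ bound the change of the gradient near a fixed input and near $\theta_0$; $iii)$ cover
the sphere by a net and check that the flow stays near $\theta_0$. Only the last step
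involves the data.

\section{Conclusion and discussion}

Theorem~\ref{thm:risk} and Proposition~\ref{prop:kernel} follow from elementary Gaussian
estimates. The results of \cite{lytl} on early stopping and overfitting use the network
only through Theorem~\ref{thm:risk}, so their deductions are unchanged. We have not
optimized the degree of the polynomial or the dependence on the depth, and we do not claim
that the exponent $1/6$ is sharp.

\appendix

\section{Proof of Proposition \ref{prop:kernel}}\label{app:kernel}

\paragraph{Further notations}
Set $\gamma=(1-6\nu)/8\in(0,1/8)$ and $\eta=m^{\gamma-1/2}$, so that
\[
m\eta^2=m^{2\gamma},\qquad \sqrt m\,\eta^{4/3}=m^{-\nu},\qquad \eta\le\sqrt\eta\le m^{-\nu}.
\]
An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most
$C\exp(-cm^{2\gamma})$. Our constants are uniform over inputs and coordinates, so an
intersection of $m^{O(1)}$ such events again holds w.h.p. We may assume that $m$ exceeds a
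large constant. Let $\Gamma(z)$ be the vector \eqref{eq:grad} at $(z,\theta_0)$, computed
with $\sigma'(0)=0$.

\paragraph{Standard estimates}
We use the following facts.
\begin{itemize}
\item[(G1)] An $m\times k$ matrix with $k\le m$ and independent $\mathcal N(0,1/m)$ entries
has norm at most $3$ with probability at least $1-2e^{-m/2}$
\cite[Corollary~5.35]{vershynin}.

\item[(G2)] If $\xi_1,\dots,\xi_m$ are independent and $\mathbb Ee^{|\xi_i|/\zeta}\le2$,
then $|m^{-1}\sum_i(\xi_i-\mathbb E\xi_i)|\le\zeta\eta$ with probability at least
$1-2e^{-cm\eta^2}$. This is Bernstein's inequality
\cite[Corollary~5.17, Remark~5.18]{vershynin}. It applies with $\zeta=O(1)$ to bounded
variables, and to variables dominated in absolute value by a product of two centered
Gaussians of bounded variance.

\item[(G3)] If $w\sim\mathcal N(0,I/m)$, and the vector $b$ and matrix $B$ are fixed with
norms $O(1)$, then w.h.p.\ $w^Tb=O(\eta)$ and $w^TBw=\tau(B)+O(\eta)$. The first estimate
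is the Gaussian tail bound. For the second, diagonalize $(B+B^T)/2$ and apply (G2).
\end{itemize}
We reveal the initial weights in the order $A,W_1,V_1,\dots,W_L,V_L,v$, and apply (G2) and
(G3) conditionally on those already revealed. By (G1) we may assume at each stage that the
revealed weights have norms at most $3$. Since $\|D_l\|\le\sqrt2$ and $L$ is fixed, all
vectors and matrices formed from them below then have norm $O(1)$. In particular
$\|\Gamma(z)\|=O(1)$.

\subsection{Initialization}

\begin{lemma}\label{lem:init}
For fixed $z,z'\in\Sph$, w.h.p.\ $\ip{\Gamma(z)}{\Gamma(z')}=r(z,z')+O(\sqrt\eta)$.
\end{lemma}

\begin{proof}
Primes denote quantities at the input $z'$. By \eqref{eq:grad},
\[
\ip{\Gamma(z)}{\Gamma(z')}=\sum_{l=1}^Lb_l^TQ_lb_l',\qquad
Q_l=a^2\ip{s_l}{s_l'}I+a^2\ip{h_{l-1}}{h_{l-1}'}V_lD_lD_l'V_l^T .
\]
Since $b_l^T=v^TM_L\cdots M_{l+1}$, this sum equals $v^T\Theta_Lv$, where
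\begin{equation}\label{eq:Theta}
\Theta_0=0,\qquad \Theta_l=M_l\Theta_{l-1}(M_l')^T+Q_l .
\end{equation}
The matrix $\Theta_l$ depends only on $A$ and the first $l$ blocks. We show by induction
on $l$ that, for every fixed pair of inputs, w.h.p.
\begin{equation}\label{eq:ind}
\ip{h_l}{h_l'}=K_l+O(\eta),\qquad \tau(\Theta_l)=R_l+O(\sqrt\eta).
\end{equation}
The lemma then follows from (G3) applied to $v^T\Theta_Lv$.

For $l=0$, apply (G2) to $\ip{Az}{Az'}$. For the inductive step, write $h,h',\Theta$ for
$h_{l-1},h_{l-1}',\Theta_{l-1}$, and drop the index $l$ from $W,V,D,g,s$.

\emph{Reveal $W$.} Apply the induction hypothesis to $(z,z)$, $(z',z')$ and $(z,z')$. It
shows that $\|h\|^2$ and $\|h'\|^2$ equal $q_{l-1}+O(\eta)$, and that the cosine of the
angle between $h$ and $h'$ is $\rho=K_{l-1}/q_{l-1}+O(\eta)$. The pairs
$\sqrt m\,(g_i,g_i')$, $i\in[m]$, are independent centered Gaussian pairs with standard
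deviations $\|h\|,\|h'\|$ and correlation $\rho$. By (G2), \eqref{eq:arccos} and the
regularity of $\kappa_1$ and $\kappa_0$, w.h.p.
\begin{equation}\label{eq:ST}
\begin{aligned}
\ip{s}{s'}&=\|h\|\|h'\|\,\kappa_1(\rho)+O(\eta)=S_l+O(\eta),\\
\tau(DD')&=\kappa_0(\rho)+O(\eta)=T_l+O(\sqrt\eta).
\end{aligned}
\end{equation}
Put $H=W\Theta W^T+\ip{h}{h'}I$. By (G3) applied to each row of $W$, w.h.p.
\[
H_{ii}=\tau(\Theta)+\ip{h}{h'}+O(\eta)=R_{l-1}+K_{l-1}+O(\sqrt\eta)
\qquad\text{for all }i\in[m].
\]
The matrices $D,D'$ are diagonal and bounded. So, with no use of independence,
\begin{equation}\label{eq:key}
\tau(DHD')=\frac1m\sum_{i=1}^mD_{ii}D_{ii}'H_{ii}=T_l(R_{l-1}+K_{l-1})+O(\sqrt\eta).
\end{equation}

\emph{Reveal $V$.} The terms $\ip{h}{Vs'}$ and $\ip{Vs}{h'}$ are centered Gaussians of
variance $O(1/m)$, and (G2) gives $\ip{Vs}{Vs'}=\ip{s}{s'}+O(\eta)$. Hence w.h.p.
\[
\ip{h_l}{h_l'}=\ip{h+aVs}{h'+aVs'}=K_{l-1}+a^2S_l+O(\eta)=K_l+O(\eta).
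\]
Expanding \eqref{eq:Theta} gives
\[
\Theta_l=\Theta+a^2\ip{s}{s'}I+a^2V(DHD')V^T+aV(DW\Theta)+a(\Theta W^TD')V^T .
\]
The three matrices in parentheses have already been revealed. Apply (G3) to each row of
$V$. W.h.p., every diagonal entry of $V(DHD')V^T$ is $\tau(DHD')+O(\eta)$, and every
diagonal entry of the last two terms is $O(\eta)$. With \eqref{eq:ST} and \eqref{eq:key},
this gives
\[
\tau(\Theta_l)=R_{l-1}+a^2S_l+a^2T_l(R_{l-1}+K_{l-1})+O(\sqrt\eta)=R_l+O(\sqrt\eta).
\qedhere
\]
\end{proof}

\subsection{During training}

\begin{lemma}\label{lem:stab}
Fix $z\in\Sph$. W.h.p., for all $x\in\Sph$ with $\|x-z\|\le\eta$ and all $\theta$ with
$\|\theta-\theta_0\|\le m^\gamma$, every gradient $G$ of $F$ at $(x,\theta)$ satisfies
$\|G-\Gamma(z)\|=O(m^{-\nu})$.
\end{lemma}

\begin{proof}
Plain letters refer to $(z,\theta_0)$ and tildes to $(x,\theta)$. Put
$\beta=\eta^{2/3}/\sqrt m$. We claim that w.h.p., for all $l\in[L]$,
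\begin{equation}\label{eq:two}
\#\{i:|g_{l,i}|\le\beta\}=O(m\eta^{2/3}),\qquad \|V_l^Tb_l\|_\infty=O(\eta).
\end{equation}
By \eqref{eq:ind}, w.h.p.\ $\|h_{l-1}\|\ge1/2$. Given such an $h_{l-1}$, the variables
$\sqrt m\,g_{l,i}$ are independent Gaussians with density at most $1$. Each index is
therefore counted with probability at most $2\eta^{2/3}$, and (G2) gives the first bound.
For the second, the $i$th coordinate of $V_l^Tb_l$ is the inner product of $v$ with the
$i$th column of $M_L\cdots M_{l+1}V_l$. This column has norm $O(1)$ and is independent of
$v$, so (G3) applies.

The rest is deterministic, given \eqref{eq:two} and the bounds on the initial norms. By
convexity it suffices to treat $G$ of the form \eqref{eq:grad}. The input and each weight
matrix move by at most $\eta$, and $\sigma$ is Lipschitz. Induction along \eqref{eq:net}
therefore gives
\begin{equation}\label{eq:forward}
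\|\tilde h_l-h_l\|,\ \|\tilde g_l-g_l\|,\ \|\tilde s_l-s_l\|=O(\eta).
\end{equation}
The $i$th gate of block $l$ can change only if $|\tilde g_{l,i}-g_{l,i}|\ge|g_{l,i}|$. Then
either $|g_{l,i}|\le\beta$ or $|\tilde g_{l,i}-g_{l,i}|>\beta$. By \eqref{eq:two} and
\eqref{eq:forward}, the number of changed gates is
$O(m\eta^{2/3}+\eta^2/\beta^2)=O(m\eta^{2/3})$. Each changes by at most $\sqrt2$, so
\begin{equation}\label{eq:gate}
\|(\tilde D_l-D_l)V_l^Tb_l\|=O\big(\sqrt{m\eta^{2/3}}\cdot\eta\big)=O(m^{-\nu}).
\end{equation}
Now $\tilde b_L=b_L$, and
\begin{align*}
\tilde p_l-p_l&=(\tilde D_l-D_l)V_l^Tb_l+\tilde D_l(\tilde V_l-V_l)^Tb_l
 +\tilde D_l\tilde V_l^T(\tilde b_l-b_l),\\
\tilde b_{l-1}-b_{l-1}&=(\tilde b_l-b_l)+a(\tilde W_l-W_l)^Tp_l
 +a\tilde W_l^T(\tilde p_l-p_l).
\end{align*}
By \eqref{eq:gate} and downward induction, $\|\tilde p_l-p_l\|$ and $\|\tilde b_l-b_l\|$
are $O(m^{-\nu})$ for every $l$. Thus every factor in the outer products \eqref{eq:grad}
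has norm $O(1)$ and changes by $O(m^{-\nu})$. Since $\|ph^T\|_F=\|p\|\|h\|$, the lemma
follows.
\end{proof}

\subsection{Lazy regime and kernel uniform convergence}

\begin{proof}[Proof of Proposition \ref{prop:kernel}]
Take an $\eta$-net of $\Sph$ with at most $(3/\eta)^d=m^{O(1)}$ points. W.h.p.,
Lemma~\ref{lem:init} holds at every pair of net points and Lemma~\ref{lem:stab} holds at
every net point. We work on this event.

Let $\|\theta-\theta_0\|\le m^\gamma$, and let $G,G'$ be gradients of $F$ at $(x,\theta)$
and $(x',\theta)$. Choose net points $z,z'$ within $\eta$ of $x,x'$.
Lemma~\ref{lem:stab}, Lemma~\ref{lem:init} and \eqref{eq:holder} give, in turn,
\[
\ip{G}{G'}=\ip{\Gamma(z)}{\Gamma(z')}+O(m^{-\nu})=r(z,z')+O(m^{-\nu})=r(x,x')+O(m^{-\nu}).
\]
Let $t_0=\inf\{t:\|\vartheta_t-\vartheta_0\|\ge m^\gamma\}$. Averaging over the two copies
of the network, we obtain
\begin{equation}\label{eq:ball}
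\sup_{x,x'\in\Sph}|r_t^m(x,x')-r(x,x')|\le\varepsilon_m:=Cm^{-\nu}\qquad(t<t_0).
\end{equation}

It remains to show that $t_0=\infty$. Suppose $n\varepsilon_m\le\lambda_0/2$. For $t<t_0$
we then have $\lambda_{\min}(r_t^m(X,X))\ge\lambda_0/2$. By \eqref{eq:fflow},
$\frac{d}{dt}\|u_t\|^2\le-\frac{\lambda_0}{n}\|u_t\|^2$ almost everywhere on $[0,t_0)$.
Since $u_0=-y$, we get $\|u_t\|\le e^{-\lambda_0t/(2n)}\|y\|$ there, and
\begin{equation}\label{eq:int}
\int_0^{t_0}\|u_t\|\,dt\le\frac{2n\|y\|}{\lambda_0}.
\end{equation}
Also $\|G_t(x_i)\|^2=r_t^m(x_i,x_i)=O(1)$, so \eqref{eq:flow} gives
$\|\dot\vartheta_t\|\le C\|u_t\|/\sqrt n$. Therefore
$\|\vartheta_t-\vartheta_0\|\le2C\sqrt n\,\|y\|/\lambda_0$ for $t<t_0$. If this bound is
less than $m^\gamma$, continuity forces $t_0=\infty$.

These two requirements, and failure probability at most $\delta$, are ensured by
\[
m^\nu\ge\frac{Cn}{\lambda_0},\qquad m^\gamma\ge\frac{C\sqrt n\,\|y\|}{\lambda_0},\qquad
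m^{2\gamma}\ge C\big(1+\log(1/\delta)\big)
\]
with $C$ large enough. Since $\nu$ and $\gamma$ are fixed, all three hold once $m$ exceeds
a polynomial in $n$, $\lambda_0^{-1}$, $\|y\|$ and $\log(1/\delta)$.
\end{proof}

\section{Proof of Theorem \ref{thm:risk}}\label{app:risk}

\begin{proof}
Fix $\nu$, say $\nu=1/12$, and work on the event of the preceding proof. Then
\eqref{eq:ball} and \eqref{eq:int} hold with $t_0=\infty$. Define
\[
\alpha_t=-\frac1n\int_0^tu_s\,ds,\qquad \psi_t(x)=f_t^m(x)-r(x,X)\alpha_t .
\]
We have $\psi_0=0$, and \eqref{eq:fflow} gives $\dot\psi_t(x)=-\frac1n(r_t^m-r)(x,X)u_t$
almost everywhere. Hence, for all $t$ and $x$,
\[
|\psi_t(x)|\le\frac{\varepsilon_m}{\sqrt n}\int_0^\infty\|u_s\|\,ds
\le E:=\frac{2\sqrt n\,\|y\|\,\varepsilon_m}{\lambda_0}.
\]
Write $f_t^{NTK}(x)=r(x,X)\alpha_t^*$ with $\alpha_t^*=\Lambda^{-1}(I-e^{-t\Lambda/n})y$.
Both coefficient vectors start at zero, and
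\[
\dot\alpha_t=-\tfrac1n\big(\Lambda\alpha_t-y+\psi_t(X)\big),\qquad
\dot\alpha_t^*=-\tfrac1n(\Lambda\alpha_t^*-y).
\]
Subtracting and solving the linear equation gives
\[
\|\alpha_t-\alpha_t^*\|=\Big\|\frac1n\int_0^te^{-(t-s)\Lambda/n}\psi_s(X)\,ds\Big\|
\le\frac{\sqrt n\,E}{\lambda_0}.
\]
Since $\|r(x,X)\|\le C\sqrt n$ and $\lambda_0\le r(x_1,x_1)\le C$, it follows that
\begin{equation}\label{eq:sup}
\Delta:=\sup_{t\ge0}\sup_{x\in\Sph}|f_t^m(x)-f_t^{NTK}(x)|
\le E+\frac{CnE}{\lambda_0}
=O\Big(\frac{n^{3/2}\|y\|}{\lambda_0^2}\,m^{-\nu}\Big).
\end{equation}
Finally, $\|\alpha_t^*\|\le\|y\|/\lambda_0$, so
\[
\|f_t^{NTK}-f_*\|_{L^2(\mu)}\le N:=C\sqrt n\,\|y\|/\lambda_0+\|f_*\|_{L^2(\mu)}.
\]
Expanding the square and using the Cauchy--Schwarz inequality, we get
\[
\sup_{t\ge0}|\mathcal E(f_t^m)-\mathcal E(f_t^{NTK})|\le\Delta(\Delta+2N).
\]
This is at most $\epsilon$ when $\Delta\le\min\{1,\epsilon/(1+2N)\}$. By \eqref{eq:sup},
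that holds once $m$ also exceeds a polynomial in $n$, $\lambda_0^{-1}$, $\|y\|$ and
$1/\epsilon$.
\end{proof}

\end{document}
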